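# The Number of Moments Needed for Differentially Private Analysis of Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The private ANOVA tests of Campbell et al. and Swanberg et al. reduce the data to a few sums and then add noise. We bound what any test built on such a reduction can achieve for Gaussian groups.

We first consider tests that see only the labels, group means and absolute residuals, which includes the $F_q$ tests for every exponent $q$. For small $\varepsilon$ and a fixed number of balanced groups lying well inside $[0,1]$, with means at most one standard deviation apart, no such test improves on the sample size of $F_1$ by more than a constant factor.

We then consider tests that see the size and first $d\ge2$ moments of each group. Two moments are already a sufficient statistic. Even so, on unbounded data the power of these tests has a ceiling below 1 that no sample size or effect size can lift. Against $k$ distinct means, the ceiling is the power that group privacy allows at a distance of exactly $k(d-1)$ rows, and it is attained as the groups grow in proportion. The same ceiling holds on $[0,1]$ as the variance tends to zero, and in that limit any $d$ fixed continuous sums obey the ceiling for $d+1$ moments. With three distinct means, $\varepsilon=0.1$ and level $0.05$, the ceiling for the sufficient statistic is below 6.8%, and it first exceeds 80% at twelve moments.

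## 1 Introduction

Statistical analysis usually begins by discarding most of the data. An analyst who asks whether blood pressure differs across three genotypes keeps a count, a mean and a variance for each genotype, and runs a one-way analysis of variance (ANOVA) on those nine numbers. For Gaussian measurements nothing is lost, because these numbers are a sufficient statistic.

The first differentially private versions of ANOVA kept this plan. Campbell et al. [8] added noise to the two sums of squares in the $F$-statistic. Swanberg et al. [25] replaced the squares by absolute values, and in simulations their $F_1$ test needed as little as 7% as much data. They also tried other exponents $q$ and observed that $q=1$ did best. Both tests scale the data to $[0,1]$, and both lose power when the standard deviation $\sigma$ is small relative to that range. One might hope to repair this with better noise, several exponents at once, or a few additional sums.

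In this paper we show that the obstacle is the reduction itself. Plant one outlier in a group, reflect the group about its mean, remove the outlier, and reflect again. The reflections are invisible to every $F_q$, so a private test must behave as if only two rows had changed. Yet the entire group has moved. Reporting more moments makes this maneuver more expensive, and we determine its exact cost.

### 1.1 Contributions and organization

Section 2 gives the model and reviews earlier work.

Section 3 treats all exponents together. On $[0,1]$, a test based on means and absolute residuals needs order $1/f^2+1/(\varepsilon f\sigma)$ rows to detect an effect of $f\le1$ standard deviations, and the $F_1$ test needs no more. This holds for small $\varepsilon$ and balanced groups lying well inside the range (Definition 1).

Section 4 contains the main result, the exact limiting power of tests based on $d$ moments. It applies to unbounded data, and to bounded data as $\sigma\to0$. For a fixed number of groups it shows that order $1/\varepsilon$ moments are necessary and sufficient for a fixed target power. On $[0,1]$, arbitrary fixed continuous sums can save at most one number per group.

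Section 5 finds the sample size of moment tests up to constants, in the setting of Definition 1. For $2\le d\le c/\varepsilon$ it is
$$\frac1{f^2}+\frac1{\varepsilon f}\Big(1+\frac1{d\sigma}\Big).$$
For $d\ge C(1/\varepsilon+\log(1/f))$ the dependence on $\sigma$ disappears, and moment tests match unrestricted private tests.

Section 6 discusses the scope of the results. Three lemmas about power sums are proved in the appendices.

## 2 Background

We first fix the statistical model and the privacy constraint, and then describe related work.

### 2.1 One-way ANOVA

A database $\mathbf x$ has $N$ rows $(c_i,y_i)$. The label $c_i$ lies in $\{1,\dots,k\}$ with $k\ge2$, and the value $y_i$ lies in a range $\mathcal Y$, which is either $\mathbb R$ or $[0,1]$. We write $\mathbf x_j$ for the multiset of values in group $j$, $n_j$ for its size and $\bar y_j$ for its mean. As in [25], $N$ and $k$ are public and the $n_j$ are not.

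Given the labels, the values are $y_i=\mu_{c_i}+\sigma z_i$ with independent standard normal $z_i$. When $\mathcal Y=[0,1]$ they are clipped to that interval. The null hypothesis is $\mu_1=\dots=\mu_k$.

We identify a test with its rejection probability $\phi(\mathbf x)$. It has *level* $\alpha\in(0,1)$ if $\mathrm E\phi\le\alpha$ for all labels, all common means and all $\sigma>0$. Its *power* against an alternative is $\mathrm E\phi$ under that alternative. Our statements about sample size use the following assumptions.

**Definition 1 (Standard Setting).** Fix $k$, a level $\alpha$ and a target power $\beta\in(\alpha,1)$. In the standard setting, $\mathcal Y=[0,1]$ and $\varepsilon\le1$. The alternative has equal group sizes, means in $[1/3,2/3]$, and effect
$$f=\max_{j,l}|\mu_j-\mu_l|/\sigma\in(0,1].$$
Finally, $\sigma^2\log(2/(\varepsilon f))\le c_\star$ for a sufficiently small constant $c_\star=c_\star(k,\alpha,\beta)>0$.

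The last condition keeps the data away from the ends of the range. In this setting, the constants $c,C>0$ and those hidden by $\asymp$ depend only on $k,\alpha,\beta$.

We will use the DKW inequality [22]: the empirical distribution function of $n$ independent draws from any $F$ satisfies $\Pr[\sup|F_n-F|>t]\le2e^{-2nt^2}$.

### 2.2 Differentially Private Hypothesis Testing

Two databases are neighbors if they differ in one row, whose label and value may both change. Put
$$\Pi(u)=\min\{e^\varepsilon u,\ 1-e^{-\varepsilon}(1-u)\}.$$
Applying the definition of privacy [13] to both outputs shows that a test is $\varepsilon$-differentially private exactly when $\phi(\mathbf x)\le\Pi(\phi(\mathbf x'))$ for all neighbors. We call such a test *private*.

The map $\Pi$ is continuous, increasing and concave, and so is its $r$-fold iterate $\Pi^r$. We have $u\le\Pi(u)\le u+\varepsilon$, and $\Pi(u)<1$ when $u<1$. Each application of $\Pi$ multiplies the odds $u/(1-u)$ by at least $e^\varepsilon$. For $\varepsilon\le1$ it therefore takes order $1/\varepsilon$ iterations to pass from one fixed probability in $(0,1)$ to a larger one.

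### 2.3 Related Work

Perturbing sufficient statistics is a standard route to private inference [3, 5]. For binary data, Awan and Slavković [6] found uniformly most powerful private tests that use only the sufficient statistic. For Gaussian data that statistic has unbounded sensitivity, and good procedures return to the individual rows. Karwa and Vadhan [17] privately locate the data before clipping them. Canonne et al. [9] obtain optimal sample complexity for simple hypotheses by clamping each row's log-likelihood ratio. We ask what can be done when returning to the rows is not allowed.

Lower bounds for unrestricted private tests are known for many problems [1, 9, 23], most recently for two-sample testing [19] and regression [15]. These bounds do not measure the cost of a summary. Closer in spirit, Epasto, Lyu and Manurangsi [14] show that privacy can force an algorithm to use more memory. We know of no earlier result on the number of moments that a private test requires.

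Several of our tools are borrowed. Iterating $\Pi$ is the sharp form of group privacy [6, 11], and combining group privacy with a coupling follows [1]. Using the distance to a set of databases as a statistic comes from [12, 16, 4]. The appendices adapt classical arguments about real-rooted entire functions [21] and moment problems [20, 2]. The count $d-1$ in Section 4 parallels the order barrier for rational approximations of the exponential with real poles [24].

### 2.4 Prior work on private ANOVA

Swanberg et al. [25] define
$$\mathit{SQA}=\sum_j n_j|\bar y_j-\bar y|^q,\qquad \mathit{SQE}=\sum_i|y_i-\bar y_{c_i}|^q,\qquad F_q=\frac{\mathit{SQA}/(k-1)}{\mathit{SQE}/(N-k)},$$
where $\bar y$ is the grand mean. The case $q=2$ is the statistic of [8].

For $q=1$, their test adds Laplace noise of scale $O(1/\varepsilon)$ to the two sums, giving $\widehat{\mathit{SA}}$ and $\widehat{\mathit{SE}}$. It estimates $\sigma$ by $\hat\sigma=\sqrt{\pi/2}\,\widehat{\mathit{SE}}/(N-k)$ and computes a $p$-value by simulating balanced null databases with that standard deviation. Their evidence for the choice $q=1$ is experimental.

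Couch et al. [10] later gave a rank test that needed 23% as much data as $F_1$ in a representative simulation. Kazan et al. [18] studied ANOVA by subsample-and-aggregate. Neither method is based on the summaries considered here.

## 3 Tests Based on a Summary

In this section we reduce questions about power to questions about a distance between databases. We then apply the reduction to the $F_q$ family.

### 3.1 The Summary Distance

**Definition 2 (Summaries).** A *summary* is a function of the database. A test is *based on* the summary if $\phi$ is a function of it.

- A *residual test* is based on the labels $c_i$, the group means $\bar y_j$ and all $N$ absolute residuals $|y_i-\bar y_{c_i}|$.
- A *$d$-moment test* is based on the sums $\sum_{y\in\mathbf x_j}y^l$ for $0\le l\le d$ and $1\le j\le k$.

The test receives the summary exactly and may randomize in any way. Only its decision must be private. Residual tests therefore cover every combination of exponents, budget splits and reference distributions for $F_q$, with any noise whose law is determined by the summary. Every 2-moment test is a residual test.

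**Definition 3 (Summary Distance).** A *path* is a sequence of databases with values in $\mathcal Y$ in which each step either changes one row or is a *free move* to a database with the same summary. The distance $D(\mathbf x,\mathbf x')$ is the least number of row changes in a path from $\mathbf x$ to $\mathbf x'$.

> **Algorithm 1:** distance_test$(\mathbf x,\varepsilon,A,u)$
>
> 1. Compute $r=D(\mathbf x,A)=\min_{\mathbf x'\in A}D(\mathbf x,\mathbf x')$.
> 2. Reject with probability $\Pi^r(u)$.

**Lemma 1 (Distance and Power).**

(a) Let $\phi$ be a private level-$\alpha$ test based on the summary. Suppose $\mathbf X$ can be coupled with a null database $\mathbf X'$ so that $\Pr[D(\mathbf X,\mathbf X')>r]\le\eta$. Then $\mathrm E\phi(\mathbf X)\le\Pi^r(\alpha)+\eta$.

(b) Algorithm 1 is private and based on the summary. If $A$ has probability at least $1-\eta$ under every null, the algorithm has level $u+\eta$.

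*Proof.* Along a path, a free move preserves $\phi$ and a row change costs one application of $\Pi$. Hence $\mathrm E\phi(\mathbf X)\le\mathrm E\,\Pi^r(\phi(\mathbf X'))+\eta$, and Jensen's inequality gives (a). For (b), note that $D(\cdot,A)$ is unchanged by free moves, differs by at most 1 between neighbors, and vanishes on $A$. ∎

Our summaries are continuous and our sets $A$ are $\sigma$-compact. The sublevel sets of $D(\cdot,A)$ are then $\sigma$-compact, so the tests are measurable.

The next lemma records the usual bounds for unrestricted tests. It also controls the probability that the data stray toward the ends of the range, namely
$$\eta_\sigma=\Pr\big[\max_i|\sigma z_i|>1/18\big]\le2Ne^{-1/(648\sigma^2)}.$$

**Lemma 2 (Baseline).** In the standard setting, every private level-$\alpha$ test with power at least $\beta$ has $N\ge c\,(1/f^2+1/(\varepsilon f))$. Moreover, $N\le1/(\varepsilon f\sigma)$ implies $\eta_\sigma\le(\beta-\alpha)/3$.

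*Proof.* Compare the alternative with the null of common mean $\mu_1$. Pinsker's inequality gives $\beta-\alpha\le f\sqrt N/2$. The two databases can also be coupled so that each row differs with probability at most $f$, which gives $\beta-\alpha\le\varepsilon Nf$.

For the second claim, Definition 1 gives $\eta_\sigma\le\sigma^{-1}\exp((c_\star-1/648)/\sigma^2)$ and $\sigma^2\le c_\star/\log2$. This bound tends to zero with $c_\star$. ∎

### 3.2 All Exponents at Once

Let $\bar\mu=\sum_jn_j\mu_j/N$ and $\Delta=\sum_jn_j|\mu_j-\bar\mu|/N$.

**Theorem 1 (Residual Tests).** Let $\phi$ be a private residual test of level $\alpha$. If $\mathcal Y=\mathbb R$, its power against every alternative is at most $\Pi^{2(k-1)}(\alpha)$. If $\mathcal Y=[0,1]$ and all $\mu_j\in[1/3,2/3]$, its power is at most
$$\Pi^{\lfloor6N\Delta\rfloor+2k}(\alpha)+\eta_\sigma .$$

*Proof.* Reflecting a group about its mean is a free move. Consider a group of $n$ values $m+e_i$ with mean $m$. We can translate it by $\delta$ using two row changes:

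1. Add $n\delta/2$ to the first value. The mean becomes $m+\delta/2$.
2. Reflect. The values become $m+\delta-e_i$, except that the first is smaller by $n\delta/2$.
3. Add $n\delta/2$ to the first value. The mean becomes $m+\delta$.
4. Reflect. The values become $m+\delta+e_i$.

On $\mathbb R$, translate each group $j\ne1$ by $\mu_1-\mu_j$. The result is a null database, and Lemma 1(a) applies.

On $[0,1]$, suppose that all $|\sigma z_i|\le1/18$. Translate group $j$ by $\bar\mu-\mu_j$ in $\lceil3n_j|\bar\mu-\mu_j|\rceil$ equal stages. In each stage, $m$ and $m+\delta$ are within $1/18$ of $[1/3,2/3]$, while $|e_i|\le1/9$ and $|n\delta/2|\le1/6$. These three bounds sum to $1/3$, so every value stays in $[0,1]$. The path reaches a null database after at most $6N\Delta+2k$ row changes. ∎

**Corollary 1 (Optimality of $F_1$).** In the standard setting with $\varepsilon\le c$, every private level-$\alpha$ residual test with power at least $\beta$ has
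$$N\ge c\Big(\frac1{f^2}+\frac1{\varepsilon f\sigma}\Big).$$
The $F_1$ test of [25], with their 70–30 budget split, has power at least $\beta$ once $N\ge C(1/f^2+1/(\varepsilon f\sigma))$.

*Proof.* Since $\Delta\le f\sigma$, Theorem 1 gives $\beta-\alpha\le\varepsilon(6Nf\sigma+2k)+\eta_\sigma$. Take $c$ small enough that $2k\varepsilon\le(\beta-\alpha)/3$. The two parts of Lemma 2 then give the lower bound.

For the upper bound, it suffices to show that the power tends to 1 along any sequence with $N/(1/f^2+1/(\varepsilon f\sigma))\to\infty$. Along such a sequence, both $\sigma\sqrt N$ and $1/\varepsilon$ are $o(Nf\sigma)$.

A clipped value has variance at most $\sigma^2$ and mean absolute deviation of order $\sigma$. Its expectation increases in $\mu$ with slope at least $1/2$. By Chebyshev's inequality, $\widehat{\mathit{SA}}\ge cNf\sigma$ and $\widehat{\mathit{SE}}\asymp N\sigma$ with probability tending to 1. In particular $\hat\sigma\asymp\sigma$.

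A simulated null database therefore has, in probability, $\widehat{\mathit{SA}}=o(Nf\sigma)$ and $\widehat{\mathit{SE}}\asymp N\sigma$. The chance that its statistic exceeds the observed one tends to 0. Hence the expected $p$-value tends to 0. ∎

We make no claim about the level of the $F_1$ test, which [25] checks by simulation. Section 5.2 gives a residual test with the same order of sample size and a proven level.

## 4 The Exact Power of $d$ Moments

We now allow the test to see $d\ge2$ moments. Write the alternative as $\mu_j=\frac12+\sigma\theta_j$ for a nonconstant $\theta\in\mathbb R^k$. Let $s$ be the least number of entries that must be altered to make $\theta$ constant. Thus $1\le s\le k-1$, and $s=k-1$ for distinct means. Define
$$P_d=\Pi^{(s+1)(d-1)}(\alpha).$$

**Theorem 2 (Ceiling).** If $\mathcal Y=\mathbb R$, every private level-$\alpha$ $d$-moment test has power at most $P_d$, whatever $N$, $\sigma$ and the group sizes are. If $\mathcal Y=[0,1]$, the largest power of such a test is at most $P_d+o(1)$ as $\sigma\to0$ with the labels and $\theta$ fixed.

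**Theorem 3 (Attainment).** Fix $k,d,\varepsilon,\alpha$ and the range $\mathcal Y$. There are private level-$\alpha$ $d$-moment tests $\phi_N$ whose power is at least $P_d-o(1)$ as $N\to\infty$, for every fixed nonconstant $\theta$, provided that $\min_jn_j\ge pN$ for a fixed $p>0$. The bound is uniform over all $\sigma>0$ if $\mathcal Y=\mathbb R$, and over $0<\sigma\le(\log N)^{-4}$ if $\mathcal Y=[0,1]$.

The tests $\phi_N$ do not depend on the alternative. Table 1 evaluates the ceiling.

| | $d=2$ | $d=3$ | $d=4$ | $d=8$ | $d=11$ | $d=12$ |
|---|---|---|---|---|---|---|
| $\varepsilon=1$ | 0.768 | 0.988 | 0.999 | >0.999 | >0.999 | >0.999 |
| $\varepsilon=0.1$ | 0.067 | 0.091 | 0.123 | 0.408 | 0.751 | 0.816 |

*Table 1: The ceiling $P_d$ for three distinct means at level $\alpha=0.05$.*

For finite real multisets, write $u\equiv_dv$ if their power sums of orders $0,\dots,d$ agree. Equivalently, every polynomial of degree at most $d$ has the same sum over both. The relation is preserved by affine maps of the line. Unions are taken with multiplicity.

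### 4.1 The Ceiling

The following lemma shows that $d-1$ outliers can hide any translation.

**Lemma 3 (Absorption).** If $v\in\mathbb R^d$ and $v_1\ne0$, there are $a,b\in\mathbb R^{d-1}$ with $\sum_i(a_i^l-b_i^l)=v_l$ for $l=1,\dots,d$.

*Proof.* Let $\Gamma(y)=(y,y^2,\dots,y^d)$. Put $b_1=t$ and $b_i=i-1$ for $2\le i\le d-1$. The map
$$H(h,t,\lambda)=\frac1h\sum_{i=1}^{d-1}\big(\Gamma(b_i+h\lambda_i)-\Gamma(b_i)\big)$$
is a polynomial, so it extends to $h=0$. At $h=t=0$ and $\lambda=(1,0,\dots,0)$, its value is $\Gamma'(0)=(1,0,\dots,0)$. Its partial derivatives in $t$ and $\lambda$ at that point are
$$\Gamma''(0),\ \Gamma'(0),\ \Gamma'(1),\ \dots,\ \Gamma'(d-2).$$
These $d$ vectors are independent, because a nonzero polynomial of degree at most $d-1$ cannot have $d$ zeros counted with multiplicity.

By the implicit function theorem, $H(h,t,\lambda)=w$ can be solved for $(t,\lambda)$ whenever $(h,w)$ is close to $(0,\Gamma'(0))$. Take $h=v_1/M$ and $w_l=v_l/(v_1M^{l-1})$ with $M$ large, and set $a_i=b_i+h\lambda_i$. Then $\sum_i(a_i^l-b_i^l)=v_l/M^l$. Multiplying all points by $M$ finishes the proof. ∎

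*Proof of Theorem 2.* First let $\mathcal Y=\mathbb R$. Translating $s$ of the groups by suitable amounts $\delta_j\ne0$ turns the alternative database $\mathbf X$ into a null database $\mathbf X'$. By Lemma 1(a), it suffices to show that $D(\mathbf X,\mathbf X')\le(s+1)(d-1)$. This is immediate if $N\le d-1$.

Otherwise, designate $d-1$ rows as spare, and let $u_j$ consist of the values in group $j$ that are not spare. Visit the $s$ groups in turn, skipping any with $u_j$ empty. Lemma 3 supplies $a,b\in\mathbb R^{d-1}$ with
$$u_j\cup a\equiv_d(u_j+\delta_j)\cup b .$$
Move the spare rows into group $j$ with values $a$, at a cost of $d-1$ row changes. Then pass to the right side of this equivalence by a free move. After the last group, give the spare rows their labels and values in $\mathbf X'$, which costs $d-1$ more changes. The total is at most $(s+1)(d-1)$.

For $\mathcal Y=[0,1]$, build this path for the values $\theta_{c_i}+z_i$ and apply the map $y\mapsto\frac12+\sigma y$. For each $z$, the image lies in $[0,1]$ once $\sigma$ is small. Thus $\Pr[D(\mathbf X,\mathbf X')>(s+1)(d-1)]\to0$, and Lemma 1(a) applies again. ∎

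### 4.2 Reaching the Ceiling

We next show that $d-2$ outliers hide almost nothing, however large they are. For a multiset $u$, put
$$\kappa(u)=\Big|\sum_{y\in u}y\Big|+\Big(\sum_{y\in u}y^2\Big)^{1/2}.$$
Let $u^\circ$ be what remains after deleting the $d-2$ entries of largest absolute value, or all entries if there are fewer. The following lemma is proved in Appendix A.

**Lemma 4 (Rigidity).** There is a constant $C_d$, depending only on $d$, such that $v\equiv_du\cup a$ and $|a|\le d-2$ imply $\kappa(v^\circ)\le C_d\,\kappa(u)$.

We regard each row change as a deletion from one group followed by an insertion into one group. Suppose that over some stretch of a path, a group goes from $u$ to $w$, with inserted values $a$ and deleted values $b$. Power sums are additive and free moves preserve them, so
$$w\cup b\equiv_du\cup a.\tag{1}$$

*Proof of Theorem 3.* Start with $\mathcal Y=\mathbb R$, and put $L=\log N$. Let $A$ be the set of databases for which some $\nu\in\mathbb R$ and $\tau>0$ satisfy:

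- (A1) $|y_i-\nu|\le L\tau$ for all $i$.
- (A2) $\big|\sum_{y\in\mathbf x_j}(y-\nu)\big|\le L\tau\sqrt N$ for all $j$.
- (A3) Every open interval of length $\tau/L$ contains at most $N/L$ of the values.

Under a null, take $\nu$ and $\tau$ to be the true mean and standard deviation. An interval in (A3) then has probability at most $0.4/L$. By Gaussian tail bounds and DKW, the database lies in $A$ except with probability
$$\eta_N=2(N+k)e^{-L^2/2}+2e^{-0.18N/L^2}\to0.$$
Let $\phi_N$ be Algorithm 1 with $u=\alpha-\eta_N$, or the test that never rejects if $u\le0$. It is private and has level $\alpha$.

Under the alternative, with probability tending to 1,
$$\kappa(\mathbf x_j-\mu_j)\le L\sigma\sqrt N\quad\text{for all }j.\tag{2}$$
Since $\Pi$ is continuous, it suffices to show that (2) implies $D(\mathbf x,A)\ge(s+1)(d-1)$ for large $N$. Suppose instead that a path with $R<(s+1)(d-1)$ row changes ends at some $\mathbf x'\in A$, with parameters $\nu,\tau$. Below, implied constants depend only on $k,d,p$.

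*Step 1: the scale $\tau$ is small.* Since $R<k(d-1)$, some group $j$ receives at most $d-2$ insertions. Apply Lemma 4 to (1) over the whole path, centered at $\mu_j$. After at most $d-2$ values of $\mathbf x'_j$ are discarded, the rest have total squared distance $O(L^2\sigma^2N)$ from $\mu_j$. By Markov's inequality, at least $pN/2$ of them lie within $O(L\sigma)$ of $\mu_j$.

For large $N$ we have $pN/2>N/L$, so (A3) forces $\tau=O(L^2\sigma)$. By (A1), (A2) and (2), there is $K=O(L^3\sigma\sqrt N)$ with
$$\kappa(\mathbf x_j-\mu_j)\le K\quad\text{and}\quad\kappa(\mathbf x'_j-\nu)\le K\qquad\text{for every }j.$$

*Step 2: a pinned group cannot move.* Call a group *pinned* if, at some time on the path, it has received at most $d-2$ insertions and has at most $d-2$ deletions still to come. This time may fall between the two halves of a row change.

Let $w$ be the multiset of a pinned group $j$ at that time. Applying (1) before and after that time gives
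$$w\cup b\equiv_d\mathbf x_j\cup a,\qquad w\cup a'\equiv_d\mathbf x'_j\cup b',$$
where $|a|,|b'|\le d-2$ and $|b|,|a'|\le R$.

Apply Lemma 4 to the first relation centered at $\mu_j$, and to the second centered at $\nu$. In each case the remaining multiset has centered sum $O(K)$, and each of its entries is within $O(K)$ of the center. Let $w^*$ consist of the entries of $w$ that remain in both cases. It is obtained from either remaining multiset by dropping at most $R+d$ entries. Therefore
$$\sum_{y\in w^*}(y-\mu_j)=O(K),\qquad\sum_{y\in w^*}(y-\nu)=O(K).$$
Since $|w^*|\ge pN-O(1)$, subtraction gives $|\mu_j-\nu|=O(K/N)=o(\sigma)$. For large $N$, all pinned groups thus have the same $\theta_j$. At least $s$ groups are not pinned.

*Step 3: counting.* A group that is not pinned receives at least $d-1$ insertions, as one sees by considering the end of the path. Just before its $(d-1)$st insertion, it must also have at least $d-1$ deletions to come. These deletions belong to later row changes.

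Among the groups that are not pinned, take the one whose $(d-1)$st insertion occurs last. That insertion is in row change number $s(d-1)$ or later, and at least $d-1$ row changes follow it. Hence $R\ge(s+1)(d-1)$, a contradiction.

*The bounded range.* For $\mathcal Y=[0,1]$, replace $A$ by its image under clipping. The level is again $\alpha$. When $\sigma\le L^{-4}$, the alternative database is unclipped with probability tending to 1.

Suppose a path as above ends at the clipped version of some $\mathbf x'\in A$. Step 1 finds $pN/2$ of its values within $O(L\sigma)$ of some $\mu_j=\frac12+o(1)$. These lie in $(0,1)$, so they are values of $\mathbf x'$ itself, and again $\tau=O(L^2\sigma)$. By (A1), every value of $\mathbf x'$ is within $O(L^3\sigma)=o(1)$ of $\mu_j$. Nothing was clipped, and the rest of the argument is unchanged. ∎

### 4.3 Other Sums

One might expect better results from sums other than powers. To rule this out, we use a theorem of Banakh, Jabłońska and Jabłoński [7, Theorem 3]. It states that if a compact connected set $K\subset\mathbb R^n$ has affine hull $\mathbb R^n$, then the $n$-fold sum $K+\dots+K$ has nonempty interior.

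**Theorem 4 (Continuous Sums).** Let $\mathcal Y=[0,1]$. Fix the labels, $\theta$, and continuous maps $\psi_j:[0,1]\to\mathbb R^d$. Among private level-$\alpha$ tests based on the sizes $n_j$ and the sums $\sum_{y\in\mathbf x_j}\psi_j(y)$, the largest power is at most $P_{d+1}+o(1)$ as $\sigma\to0$.

*Proof.* Let $V_j$ be the span of the differences $\psi_j(y)-\psi_j(y')$. Apply the cited theorem to $\psi_j([0,1])$ inside its affine hull. It follows that the vectors
$$\sum_{i=1}^d\big(\psi_j(a_i)-\psi_j(b_i)\big),\qquad a,b\in[0,1]^d,$$
cover a neighborhood of $0$ in $V_j$.

Repeat the proof of Theorem 2 with $d$ spare rows. The vector to be absorbed in group $j$ is $\sum_{y\in u_j}(\psi_j(y+\delta_j)-\psi_j(y))$. It lies in $V_j$, and for each fixed $z$ it tends to $0$ with $\sigma$. Hence $D(\mathbf X,\mathbf X')\le(s+1)d$ with probability tending to 1. ∎

## 5 Sample Size on a Bounded Range

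When $\sigma$ is fixed, a bounded range limits the size of outliers, and enough data will overcome the ceiling. We now determine how much is enough. Let $N_d$ be the least multiple of $k$ at which some private level-$\alpha$ $d$-moment test has power at least $\beta$ against a given alternative.

**Theorem 5 (Sample Size).** In the standard setting:

(a) If $2\le d\le c/\varepsilon$, then
$$N_d\asymp\frac1{f^2}+\frac1{\varepsilon f}\Big(1+\frac1{d\sigma}\Big).$$

(b) If $d\ge C(1/\varepsilon+\log(1/f))$, then
$$N_d\asymp\frac1{f^2}+\frac1{\varepsilon f}.$$

The tests giving the upper bounds have level $\alpha$ whenever the values are independent draws from any one distribution. The test for (a) uses $\sigma$ to choose one tuning parameter. The test for (b) does not depend on the alternative.

### 5.1 Lower Bounds

We need a bounded version of Lemma 3, which is proved in Appendix B.

**Lemma 5 (Bounded Absorption).** Let $u$ be a multiset of $n$ points such that $u$ and $u+\delta$ lie in $[1/4,3/4]$. There are multisets $a,b$ in $[0,1]$ with
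$$u\cup a\equiv_d(u+\delta)\cup b,\qquad|a|=|b|\le\tfrac32dn|\delta|+d+1.$$

*Proof of the lower bounds in Theorem 5.* Lemma 2 gives the terms $1/f^2$ and $1/(\varepsilon f)$. It remains to obtain $1/(\varepsilon fd\sigma)$ in (a).

Suppose all $|\sigma z_i|\le1/18$. To translate group $j$ by $\delta_j=\bar\mu-\mu_j$, put $r_j=\lfloor\frac32dn_j|\delta_j|\rfloor+d+1$. If $n_j\le r_j$, change its rows directly. Otherwise, designate $r_j$ of its rows as spare and apply Lemma 5 to the rest, padding $a$ and $b$ with equal entries to size $r_j$. Set the spare rows to $a$, make the free move, and then set them to their final values. Either way the cost is at most $2r_j$.

Since $|\delta_j|\le f\sigma$, Lemma 1(a) gives
$$\beta-\alpha\le\varepsilon\big(3dNf\sigma+2k(d+1)\big)+\eta_\sigma.$$
We may assume $N\le1/(\varepsilon f\sigma)$, so that $\eta_\sigma\le(\beta-\alpha)/3$. For small $c$ we also have $2k(d+1)\varepsilon\le(\beta-\alpha)/3$. Therefore $N\ge(\beta-\alpha)/(9\varepsilon fd\sigma)$. ∎

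### 5.2 A Test with Few Moments

Both upper bounds use Algorithm 1 with $u=\alpha/2$ and a set $A$ of null probability at least $1-\alpha/2$. Put $\gamma=(1-\beta)/3$, and choose an integer $r\le C/\varepsilon$ with $\Pi^r(\alpha/2)\ge1-\gamma$. It suffices to show that $D(\mathbf X,A)\ge r$ with probability at least $1-2\gamma$ under the alternative. Number the groups so that $\mu_2-\mu_1=f\sigma$.

*Proof of the upper bound in Theorem 5(a).* Let $m=\lfloor\min\{d/2,1/(100\sigma)\}\rfloor\ge1$. For $l\in\{m-1,m\}$, let $g_l(y)=T_l(y-\frac12)$, where $T_l$ is the Chebyshev polynomial. Write $\bar g_l$ for the average of $g_l$ over all rows, and define
$$S_{j,l}=\sum_{y\in\mathbf x_j}(g_l(y)-\bar g_l),\qquad Q_l=\sum_i(g_l(y_i)-\bar g_l)^2,\qquad\Lambda=\max_{j,l}\big(|S_{j,l}|-\lambda\sqrt{Q_l}\big),$$
with $\lambda^2=4k/\alpha$. Take $A=\{\Lambda\le0\}$.

Under a null, condition on the unordered values. Then
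$$\mathrm ES_{j,l}^2=\frac{n_j(N-n_j)}{N(N-1)}Q_l\le Q_l .$$
By Chebyshev's inequality and a union bound, $A$ has probability at least $1-\alpha/2$.

The statistic $\Lambda$ depends only on moments of order at most $2m\le d$. Since $|g_l|\le1$, a row change alters $S_{j,l}$ by at most 5 and $\sqrt{Q_l}$ by at most 2. Hence $D(\mathbf x,A)\ge\Lambda(\mathbf x)/(5+2\lambda)$.

Writing $y-\frac12=\cos\vartheta$, we have $g_l'(y)=l\sin(l\vartheta)/\sin\vartheta$. On $[0,1]$, $|g_l'|\le2m$ and $|g_l''|\le3m^2$. Because $|\sin\vartheta|\le|\sin m\vartheta|+|\sin(m-1)\vartheta|$, one of the two indices satisfies $|g_l'(\mu_1)|\ge m/4$. Fix that index.

Let $G(\mu)$ be the expectation of $g_l$ at a clipped $\mathcal N(\mu,\sigma^2)$ value. For $\mu\in[\mu_1,\mu_2]$, clipping has probability at most $3\sigma$, so
$$|G'(\mu)-g_l'(\mu_1)|\le3m^2\cdot2\sigma+2m\cdot3\sigma\le m/8.$$
Thus $|G(\mu_2)-G(\mu_1)|\ge mf\sigma/8$, and $|\mathrm ES_{j,l}|\ge Nmf\sigma/(16k)$ for $j=1$ or $j=2$.

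Both $\mathrm{Var}\,S_{j,l}$ and $\mathrm EQ_l$ are at most $\sum_i\mathrm E(g_l(y_i)-g_l(\mu_1))^2\le8Nm^2\sigma^2$. With probability at least $1-2\gamma$, therefore,
$$\Lambda\ge m\sigma\Big(\frac{Nf}{16k}-C\sqrt N\Big).$$
This is at least $(5+2\lambda)r$ once $N\ge C(1/f^2+1/(\varepsilon fm\sigma))$. Finally, $1/(m\sigma)\le C(1+1/(d\sigma))$. ∎

For $d=2$ this is the residual test promised after Corollary 1.

### 5.3 A Test with Many Moments

Once the moments comfortably outnumber the outliers, they determine the rest of the data at its own scale. The following lemma makes this precise and is proved in Appendix C.

**Lemma 6 (Recovery).** Let $u$ be a multiset of $n$ points in $[-L,L]$, where $L\ge1$. Suppose $v\equiv_du\cup a$, where $|a|\le R$ for a positive integer $R\le d/4$. Then $g(y)=e^{-(y-2)^2/2}$ satisfies
$$\Big|\sum_{y\in v}g(y)-\sum_{y\in u\cup a}g(y)\Big|\le n\,e^{8L^2}3^{-R}.$$

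*Proof of the upper bound in Theorem 5(b).* Let $M_j(t)$ count the values in group $j$ that are at most $t$, and let $M=\sum_jM_j$. Take
$$A=\Big\{\mathbf x:\ \big|M_j(t)-\tfrac{n_j}NM(t)\big|\le\lambda\sqrt N\text{ for all }j,t\Big\}.$$
By DKW, $A$ has null probability at least $1-\alpha/2$ for a suitable $\lambda=\lambda(k,\alpha)$.

For the analysis, put $h(y)=g((y-\mu_1)/\sigma)$ and
$$B(\mathbf x)=\sum_{y\in\mathbf x_2}h(y)-\sum_{y\in\mathbf x_1}h(y).$$
Let $N$ be the least multiple of $k$ above $C_1(1/f^2+1/(\varepsilon f))$, where $C_1$ is chosen below. Let $L=1+\sqrt{2\log(2N/\gamma)}$. For $c_\star$ small enough, $\sigma L\le1/3$.

For a standard normal $Z$, the function $t\mapsto\mathrm Eg(Z+t)=2^{-1/2}e^{-(t-2)^2/4}$ has slope at least $1/4$ on $[0,1]$. Apply Chebyshev's inequality and a Gaussian tail bound to the unclipped sample. With probability at least $1-2\gamma$, every value is within $L\sigma$ of $\mu_1$, so nothing is clipped, and
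$$B(\mathbf x)\ge\frac{Nf}{4k}-\sqrt{N/\gamma}.\tag{3}$$

Suppose that on this event $D(\mathbf x,\mathbf x')\le r$ for some $\mathbf x'\in A$. The first two groups of $\mathbf x'$ differ in size by at most $2r$, so $|M_2-M_1|\le2\lambda\sqrt N+2r$ for $\mathbf x'$. The function $h$ vanishes at infinity and has total variation 2. Integration by parts gives
$$|B(\mathbf x')|\le4\lambda\sqrt N+4r .$$

Take $R=\lfloor d/4\rfloor$. We have $\log N\le C(1/\varepsilon+\log(1/f))$, so a large enough constant in the hypothesis on $d$ ensures that $R\ge r$ and $Ne^{8L^2}3^{-R}\le1$. Apply Lemma 6 to (1), after rescaling by $y\mapsto(y-\mu_1)/\sigma$. Since $0\le h\le1$, the sums of $h$ over $\mathbf x_j$ and $\mathbf x'_j$ differ by at most $r+1$. Hence
$$B(\mathbf x)\le4\lambda\sqrt N+6r+2.$$
This contradicts (3) when $C_1=C_1(k,\alpha,\beta)$ is large. ∎

## 6 Other considerations

**Tests outside these classes.** Theorems 1, 2 and 4 do not restrict tests that use ranks [10], clip to a privately estimated range [17], or summarize many subsamples separately [18]. They show that, with strong privacy and small $\sigma$, a large improvement on $F_1$ must use information beyond the means and absolute residuals. Our bounds on $[0,1]$ require small $\sigma$, so they do not give a numerical limit for the simulations at $\sigma=0.15$ in [25].

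**Approximate privacy.** The proofs of Theorems 1–4 use only that $\Pi$ is continuous, nondecreasing and concave, with $\Pi(u)\ge u$. They therefore hold for $(\varepsilon,\delta)$-differential privacy with
$$\Pi(u)=\min\{1,\ e^\varepsilon u+\delta,\ 1-e^{-\varepsilon}(1-u-\delta)\}.$$

**What remains open.** The tests in Theorems 3 and 5(b) use exact moments, and we have not shown that they can be computed efficiently. The constant in Lemma 4 comes from compactness, so Theorem 3 gives no explicit sample size. Theorem 5 does not determine $N_d$ between its two ranges of $d$.

## A Appendix: Proof of the Rigidity Lemma

For a real multiset $u$ with power sums $p_l$, let $G_u(\zeta)=\prod_{y\in u}(1-y\zeta)$. As a power series, $\log G_u=-\sum_{l\ge1}p_l\zeta^l/l$. Hence $u\equiv_dv$ implies that $G_u$ and $G_v$ agree through order $d$. The inequality $|1-w|^2\le\exp(-2\,\mathrm{Re}\,w+|w|^2)$ gives
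$$|G_u(\zeta)|\le\exp\big(|p_1||\zeta|+p_2|\zeta|^2/2\big).\tag{4}$$

We will use a classical fact from Laguerre–Pólya theory.

**Fact.** Let $E$ be a locally uniform limit on $\mathbb C$ of real polynomials with only real zeros. If $E(0)\ne0$ and $E'(0)=E''(0)=0$, then $E$ is constant.

To see this, divide each approximating polynomial by its value at $0$. The quotient has the form $G_u$. Its first two coefficients after the constant term tend to zero, so $p_1$ and $p_2$ do too. By (4), $|E|\le|E(0)|$ everywhere, and Liouville's theorem applies.

*Proof of Lemma 4.* Put $r=d-2$ and suppose the lemma fails. After rescaling, there are sequences with
$$v_n\equiv_du_n\cup a_n,\qquad|a_n|\le r,\qquad\kappa(v_n^\circ)=1,\qquad\kappa(u_n)\to0.$$
We pass to subsequences as needed.

By (4) and Montel's theorem, $G_{v_n^\circ}$ converges locally uniformly to an entire function $B$ with $B(0)=1$. This function is not constant, since otherwise the first two power sums of $v_n^\circ$ would tend to zero.

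Let $t_{n,1},\dots,t_{n,r}$ be the entries deleted from $v_n$, and put
$$U_n(\zeta)=\prod_{i=1}^r\frac{1-t_{n,i}\zeta}{\max\{1,|t_{n,i}|\}}.$$
Each factor converges to a nonzero polynomial of degree at most 1, and the degree is exactly 1 unless $t_{n,i}\to0$. So $U_n$ converges to a nonzero polynomial $U$ of degree at most $r$. The polynomials $E_n=U_nG_{v_n^\circ}$ are positive multiples of $G_{v_n}$, and they converge to $E=UB$.

Every power sum of $u_n$ of positive order tends to zero, so $1/G_{u_n}\to1$ coefficientwise. Through order $d=r+2$, the series $E_n/G_{u_n}$ agrees with a multiple of $G_{a_n}$, which has degree at most $r$. Hence the Taylor coefficients of $E$ of orders $r+1$ and $r+2$ vanish.

Since $U\ne0$ and $B(0)=1$, some coefficient of $E$ of order at most $r$ is nonzero. Let $l$ be the largest such order. The coefficients of orders $l+1$ and $l+2$ then vanish. By Rolle's theorem, $E^{(l)}$ is also a limit of real polynomials with only real zeros. The Fact shows that it is constant, so $E$ is a polynomial of degree at most $r$.

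It follows that $B=E/U$ is both rational and entire. It is therefore a nonconstant polynomial and has a zero $\zeta_0\ne0$. By Hurwitz's theorem, $v_n^\circ$ contains an entry tending to $1/\zeta_0$. The deleted entries are at least as large in absolute value, so none of them tends to zero. Thus $\deg U=r$ and $\deg E>r$, a contradiction. ∎

## B Appendix: Proof of the Bounded Absorption Lemma

*Proof of Lemma 5.* On polynomials $p$ of degree at most $d$, define
$$\ell(p)=\sum_{y\in u}\big(p(y+\delta)-p(y)\big),$$
and put $K=\frac32dn|\delta|$. We must write $\ell$ as a sum of at most $K+d+1$ functionals of the form $p\mapsto p(a)-p(b)$ with $a,b\in[0,1]$. Call these functionals *differences*.

*Step 1: fractional weights.* Bernstein's inequality states that $|p'(y)|\le d\max_{[0,1]}|p|/\sqrt{y(1-y)}$ on $(0,1)$. Subtracting the midrange of $p$ gives
$$|p'(y)|\le\tfrac32d\max_{a,b\in[0,1]}\big(p(a)-p(b)\big)\qquad\text{for }y\in[1/4,3/4].$$
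Hence $\ell(p)\le K\max_{a,b}(p(a)-p(b))$. The differences form a compact subset of a finite-dimensional space. By the separation theorem, $\ell$ is $K$ times a finite convex combination of them.

It follows that $\ell(p)=\int p'\chi$ for a step function $\chi$ that vanishes outside $[0,1]$ and whose jumps have total absolute size at most $2K$.

*Step 2: rounding.* For $\omega\in[0,1)$, let $\chi_\omega=\lfloor\chi+\omega\rfloor$. For any reals $t,t'$,
$$\int_0^1\big|\lfloor t+\omega\rfloor-\lfloor t'+\omega\rfloor\big|\,d\omega=|t-t'| .$$
So for some $\omega$, the jumps of $\chi_\omega$ also have total size at most $2K$. This function is integer-valued and vanishes outside $[0,1]$. It has equally many upward and downward unit jumps, at most $K$ of each. Integration by parts expresses $\int p'\chi_\omega$ as a sum of at most $K$ differences.

*Step 3: the remainder.* We use the extremal argument of the Markov moment problem [20]. For a polynomial $q$ of degree at most $d$, with coefficient $q_d$ of $y^d$, set
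$$\ell_t(q)=\int_0^1q\,(\chi-\chi_\omega)+t\,q_d .$$
Since $|\chi-\chi_\omega|\le1$, the norm of $\ell_t$ with respect to $L^1[0,1]$ is at most 1 at $t=0$. The norm is continuous and unbounded in $t$, so it equals 1 for some $t$.

Choose $q^*\ne0$ with $\ell_t(q^*)=\|q^*\|_1$. Then $q^*$ minimizes $\|q\|_1-\ell_t(q)$. It has finitely many zeros, so we may differentiate at $q^*$ to obtain
$$\ell_t(q)=\int_0^1q\,\mathrm{sign}(q^*)\qquad\text{for all }q.$$
Now take $q=p'$, for which $q_d=0$. The zeros of $q^*$ divide $[0,1]$ into at most $d+1$ intervals of constant sign. Hence $\int p'(\chi-\chi_\omega)$ is a sum of at most $d+1$ differences. Adding those of Step 2 completes the proof. ∎

## C Appendix: Proof of the Recovery Lemma

*Proof of Lemma 6.* List the entries of $a$ as $a_1,\dots,a_R$, padding the list with zeros if necessary, and put
$$W(y)=\prod_{i=1}^Ry^2(y-a_i)^2 .$$
This polynomial is nonnegative on $\mathbb R$, vanishes on $a$, and has degree $4R\le d$. Therefore $\sum_vW=\sum_{u\cup a}W=\sum_uW$.

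Let $|\mathrm{Im}\,\zeta|=4L$. For real $y$ with $|y|\le L$,
$$\frac{|y|\,|y-a_i|}{|\zeta|\,|\zeta-a_i|}\le\frac L{|\zeta|}\Big(1+\frac{|\zeta|+L}{4L}\Big)\le\frac9{16}.$$
Since $(9/16)^2<1/3$, this gives $W(y)\le3^{-R}|W(\zeta)|$ for every $y\in u$.

In the identity
$$\frac1{\zeta-y}=\frac{W(\zeta)-W(y)}{W(\zeta)(\zeta-y)}+\frac{W(y)}{W(\zeta)(\zeta-y)},$$
the first term is a polynomial in $y$ of degree less than $d$. It has the same sum over $v$ as over $u\cup a$. For every real $y$, the second term has absolute value at most $W(y)/(4L|W(\zeta)|)$. Hence
$$\Big|\sum_{y\in v}\frac1{\zeta-y}-\sum_{y\in u\cup a}\frac1{\zeta-y}\Big|\le\frac{n\,3^{-R}}{2L}.\tag{5}$$

The function $g$ is entire and decays rapidly in horizontal strips. Cauchy's formula gives
$$g(y)=\frac1{2\pi i}\oint\frac{g(\zeta)}{\zeta-y}\,d\zeta$$
for every real $y$, where the contour consists of the two lines $\mathrm{Im}\,\zeta=\pm4L$. The integral of $|g|$ along each line is $\sqrt{2\pi}\,e^{8L^2}$. Combining this with (5) bounds the difference of the two sums of $g$ by $n\,e^{8L^2}3^{-R}/(\sqrt{2\pi}L)$, which proves the lemma. ∎
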